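\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\tr}{\mathfrak{t}}
\newcommand{\fo}{\mathfrak{f}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Solving Lower-level Constrained Stochastic Bilevel Problems with Fewer Samples than Lower-level Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods for stochastic bilevel optimization usually control their bias by solving the lower-level problem accurately. With $n$ lower-level variables and noise of constant size in every direction, even a crude lower-level solution requires order $n$ samples. We show that the bilevel problem requires polynomially fewer. For a strongly convex lower level with analytic data and $p\le n^{1-\beta}$ nonlinear convex constraints, an $\epsilon$-global solution can be found from $n^{1-\gamma}$ samples, where $\gamma$ is of order $\beta/\log(1/\epsilon)$. A polynomial saving also holds for tuning support vector machines and logistic regression under arbitrary sub-Gaussian distributions. The saving has a price: using $N\ll n$ lower-level samples requires $(n/N)^{\Theta(\log(1/\epsilon))}$ upper-level samples, so the two sample sizes cannot be minimized together. For data of finite smoothness $s$, a fixed upper-level dimension and $p\le n$, the minimax number of lower-level samples is $(1+p)\epsilon^{-2}+n\epsilon^{-2/s}$ up to logarithms. The method expands the regularization path of the Lagrangian over rooted trees and estimates each term without bias.
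\end{abstract}

\section{Introduction}
This paper concerns bilevel programs whose lower level is the constrained stochastic program
\begin{equation}\label{eq:LL}
\min_{y\in Y}\ G(x,y)=\E_\xi[g(x,y;\xi)]\quad\text{s.t.}\quad H_i(x,y)\le0,\quad i=1,\dots,p.
\end{equation}
Here $Y\subset\R^n$, and the map $H=(H_1,\dots,H_p)$ is known. Writing $y^*(x)$ for the solution of \eqref{eq:LL}, the upper level is
\begin{equation}\label{eq:BLO}
\min_{x\in X}\ \varphi(x)=F(x,y^*(x)),\qquad F(x,y)=\E_\zeta[f(x,y;\zeta)],
\end{equation}
with $X\subset\R^m$. An algorithm receives $N$ independent samples of $\xi$ and $M$ independent samples of $\zeta$, and it may use each sample repeatedly. It must return an \emph{$\epsilon$-solution}, that is, a point $\hat x\in X$ with $\varphi(\hat x)\le\min_X\varphi+\epsilon$.

In hyperparameter optimization \cite{Fra}, $\xi$ is a training example, $\zeta$ is a validation example, and $n$ is much larger than $m$. With standardized features, a sampled gradient has variance of order one in each direction. The trace of its covariance is then of order $n$.

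For deterministic problems, lower-level constraints can be handled by Hessian-free methods \cite{Jiang,Kor,Yao}. Nie, Li and Wen \cite{NLW} treated nonlinear constraints in the stochastic setting, through an augmented Lagrangian value function in which the multiplier is an explicit variable. They bound the bias of the hyper-gradient by the error of the lower-level solution. Their complexity bounds grow with the trace of the noise covariance, as do those of \cite{Kwon,Phan}, and hence at least linearly in $n$. Recent lower bounds \cite{Gu,Pan} concern the dependence of the oracle complexity on the accuracy, for a given bound on this trace.

In statistics, a functional is often easier to estimate than the parameter behind it. The rate $N^{-1/2}+(n/N)^{s/2}$ for $s$-smooth functionals of a Gaussian mean originates in \cite{INK,Nem}; see \cite{KZ}. Higher-order bias corrections in other models appear in \cite{Lin,Rob}. El Khoury et al.\ \cite{ElK} obtain parametric rates for hyper-gradients of conditional-moment bilevel problems, under complexity conditions on the nuisance classes. The closest work to ours is that of Kong and Valiant \cite{KV}. They estimate the noise variance of a well-conditioned linear model from $n^{1-\Theta(1/\log(1/\epsilon))}$ samples, prove this optimal, and extend the approach to a Gaussian model of classification. Their estimators are unbiased for polynomials in the covariance matrix, and they rely on the closed form of the least-squares solution.

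Two questions suggested by \cite{NLW} motivate this paper. First, must the lower level be solved in order to control the bias? Second, can samples at one level be traded for samples at the other, and can both counts be reduced at once? The second question is raised in Section~2.3 and at the end of Section~3 of \cite{NLW}, in connection with variance reduction. We study both questions in terms of the dimension, and over all algorithms. There are two obstacles. When $N\ll n$, there is neither a formula for $y^*(x)$ nor a preliminary estimate around which to expand. Moreover, the constraints make $\varphi(x)$ a nonsmooth functional of the law of $\xi$.

\subsection{Main contribution}
In this summary and in Table~\ref{tab}, the upper-level dimension $m$ is fixed.

\noindent
1. We solve \eqref{eq:BLO} from $n^{1-\gamma}$ samples when the data are analytic and $p\le n^{1-\beta}$ (Theorem~\ref{thm:sub}). No parametric model is assumed. At this sample size, no estimator of $y^*(x)$ is asymptotically better than the zero vector in the worst case. The result extends to linear predictors trained with any convex Lipschitz loss, including the hinge loss (Corollary~\ref{cor:svm}).

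\noindent
2. We determine the exchange rate between the two levels, up to the constant in the exponent. Saving a large factor $n/N$ at the lower level requires $(n/N)^{\Theta(\log(1/\epsilon))}$ samples at the upper level (Theorems~\ref{thm:sub} and~\ref{thm:lower}). For fixed $p$ and small $\epsilon$, one can have $M=O(1)$ or $N=o(n)$, but not both.

\noindent
3. Under smoothness of finite order $s$, we show that the minimax sample sizes are $M=\widetilde\Theta(\epsilon^{-2})$ and $N=\widetilde\Theta((1+p)\epsilon^{-2}+n\epsilon^{-2/s})$ for $p\le n$ (Theorems~\ref{thm:smooth} and~\ref{thm:lower}). Each constraint costs $\epsilon^{-2}$ samples, while each variable costs only $\epsilon^{-2/s}$.

\begin{table}[t]
\caption{Lower-level samples for accuracy $\epsilon$, under noise of constant variance in each direction. Logarithmic factors are omitted. The sublinear rates are for fixed $\epsilon$ and large $n$.}\label{tab}
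\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
\hline
 & Lower level & Constraints & Samples\\ \hline\hline
Estimating $y^*(x)$ itself & general & any & at least $n\epsilon^{-2}$\\ \hline
Smooth functionals \cite{KZ} & Gaussian mean & none & $\epsilon^{-2}+n\epsilon^{-2/s}$\\ \hline
Optimal value \cite{KV} & least squares & none & $n^{1-c/\log(1/\epsilon)}$\\ \hline
\textbf{Theorem~\ref{thm:sub}} & general, analytic & $p\le n^{1-\beta}$, nonlinear & $n^{1-c\beta/\log(1/\epsilon)}$\\ \hline
\textbf{Theorem~\ref{thm:smooth}} & general, order $s$ & $p$, nonlinear & $(1+p)\epsilon^{-2}+n\epsilon^{-2/s}$\\ \hline
\end{tabular}
\end{table}

\subsection{Notation}
The symbol $\nabla^j$ denotes the $j$-th derivative in $y$, viewed as a multilinear map. The norm of a multilinear map $T$ is the supremum of the Euclidean norm $\|T[u_1,\dots,u_j]\|$ over unit vectors $u_i$. For a random vector $V$ we put $\rms{V}=(\E\|V\|^2)^{1/2}$. The coefficient of $\omega^l$ in a power series $\psi$ is $[\omega^l]\psi$, and $[a]_+=\max\{a,0\}$. Throughout, $0<\epsilon\le1/8$ and $\ell=m\log(1/\epsilon)\ge2$. The positive constants $C,c$ may change from line to line. They depend only on the parameters $L,R,B,\sigma,s$ of Section~\ref{sec:ass}, and never on $m,n,p$ or $\epsilon$.

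\section{Stochastic dual path expansion method}

\subsection{Dual reformulation}
As in \cite{NLW}, we keep the multiplier as an explicit variable. For $z\in Z=\{z\in\R^p_+:\|z\|\le B\}$, let
\[
\Lag(x,y,z)=G(x,y)+z^\top H(x,y),\qquad y(x,z)=\arg\min_{y\in Y}\Lag(x,y,z),
\]
and let $D(x,z)$ be the minimum value. Then $\nabla_zD(x,z)=H(x,y(x,z))$, and $\varphi(x)=F(x,y(x,z))$ at the dual maximizer. It therefore suffices to estimate the $1+p$ numbers
\begin{equation}\label{eq:target}
\Phi(x,y(x,z)),\qquad\text{where }\Phi=(F,H).
\end{equation}
They depend smoothly on the data. All the nonsmoothness lies in the $p$-dimensional maximization over $z$. From now on we suppress $x$ and $z$ when they are fixed.

\subsection{Path expansion method}
Choose a base point $\bar y\in Y$ and a step size $\alpha$, and put $\Psi(w)=w-\alpha\nabla\Lag(\bar y+w)$. Consider the equation
\begin{equation}\label{eq:path}
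w(t)=t\,\Psi(w(t)),\qquad 0\le t\le1.
\end{equation}
It says that $w(t)$ minimizes $\frac{1-t}2\|w\|^2+t\alpha\Lag(\bar y+w)$. Thus $\bar y+w(t)$ is a regularization path from $\bar y$ to $y(x,z)$, and \eqref{eq:target} is the value at $t=1$ of $P(t)=\Phi(\bar y+w(t))$.

The Taylor coefficients of $P$ at $t=0$ are polynomials in
\[
T_j=\nabla^j\Psi(0)/j!,\qquad U_j=\nabla^j\Phi(\bar y)/j!.
\]
We describe them by the classical tree form of Lagrange inversion. A \emph{tree} $\tr$ is a root with an ordered list of subtrees $\tr_1,\dots,\tr_j$, where $j\ge0$. A \emph{forest} $\fo$ is an ordered list of trees $\tr_1,\dots,\tr_j$, possibly empty. We write $|\tr|$ and $|\fo|$ for the numbers of vertices, and define recursively
\begin{equation}\label{eq:trees}
w(\tr)=T_j[w(\tr_1),\dots,w(\tr_j)],\qquad P(\fo)=U_j[w(\tr_1),\dots,w(\tr_j)].
\end{equation}
Comparing powers of $t$ in \eqref{eq:path} shows that the $i$-th Taylor coefficient of $w$ is $\sum_{|\tr|=i}w(\tr)$. That of $P$ is therefore $P_i=\sum_{|\fo|=i}P(\fo)$. The number of forests with $i$ vertices is a Catalan number, which is at most $4^i$.

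To estimate $P_0,\dots,P_k$, draw $k$ batches of $b$ samples of $\xi$ and one batch of $r$ samples of $\zeta$. Number the vertices of each forest by $1,\dots,|\fo|$. At vertex $v$, replace $T_j$ in \eqref{eq:trees} by the tensor $\hat T_j$ obtained by substituting the average of $g$ over batch $v$ for $G$. Replace $U_j$ by its empirical version $\hat U_j$ in the same way. Call the results $\hat w(\tr)$ and $\hat P(\fo)$. Within one forest, no batch is used twice.

Our main method takes $\bar y=0$. The Taylor series of $P$ may then diverge at $t=1$. We sum it by the change of variable used in Barvinok's interpolation method \cite{Bar}. For a small constant $\rho$, let
\begin{equation}\label{eq:weights}
\psi(\omega)=-\rho\log(1-\omega),\qquad\omega_0=1-e^{-1/\rho},\qquad\lambda_i=\sum_{l=i}^k\omega_0^l\,[\omega^l]\psi^i.
\end{equation}
The estimator of \eqref{eq:target} is
\begin{equation}\label{eq:est}
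\hat\Phi=(\hat F,\hat H)=\sum_{|\fo|\le k}\lambda_{|\fo|}\hat P(\fo).
\end{equation}
Algorithm~\ref{alg} uses it inside projected dual ascent.

\begin{algorithm}[ht]
\caption{Dual path expansion}\label{alg}
\begin{algorithmic}[1]
\State Input: a finite net $X_\epsilon\subset X$ and integers $J,K,k,b,r$.
\State Split the samples into $J$ groups. The same groups serve every $x\in X_\epsilon$.
\For{each $x\in X_\epsilon$ and each group}
\State Set $z^0=0$.
\For{$i=0,\dots,K-1$}
\State Compute $\hat H$ at $(x,z^i)$ by \eqref{eq:est}, using new batches from the group.
\State Set $z^{i+1}=\mathrm{Proj}_Z(z^i+L^{-2}\hat H)$.
\EndFor
\State Compute $\hat F$ at $(x,z^K)$ by \eqref{eq:est}, using new batches from the group.
\EndFor
\State Let $\hat\varphi(x)$ be a median of the $J$ values $\hat F$. Output $\hat x\in\arg\min_{X_\epsilon}\hat\varphi$.
\end{algorithmic}
\end{algorithm}

The algorithm uses $J(K+1)kb$ samples of $\xi$ and $Jr$ samples of $\zeta$. It never forms a Hessian or a tensor. Each vertex needs only directional derivatives of sampled gradients at $\bar y$, which automatic differentiation provides. Since $k$ will be $O(\log(1/\epsilon))$, the number of forests is polynomial in $1/\epsilon$.

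\subsection{Path expansion with a pilot solution}
When the data have only finite smoothness $s$, we modify each evaluation of \eqref{eq:est} in three ways. The base point $\bar y$ is the output of projected stochastic gradient descent on $\Lag$, run on separate samples. The weights are $\lambda_i=1$. Finally, the sum is restricted to \emph{admissible} forests, which have fewer than $s$ trees and fewer than $s$ children at every vertex. For $s=\infty$, every forest is admissible.

\section{Theoretical analysis}

\subsection{Basic assumptions}\label{sec:ass}
Fix $L,R\ge1$ and $B,\sigma>0$. Let $Y=\{y:\|y\|\le R\}$, and let $X$ be a compact subset of the unit ball. The following conditions are imposed for every $x\in X$.

\begin{assumption}\label{a1}\textbf{(Convexity)}
On $Y$, the function $G(x,\cdot)$ is $1$-strongly convex and each $H_i(x,\cdot)$ is convex.
\end{assumption}

\begin{assumption}\label{a2}\textbf{(Boundedness)}
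The maps $F,G,H$ are $L$-Lipschitz in $x$. Problem \eqref{eq:LL} is feasible and has a Lagrange multiplier $z^*(x)\in Z$. Moreover, $\|\nabla\Lag(x,0,z)\|\le R-1$ for all $z\in Z$.
\end{assumption}

The last condition makes the ball $Y$ large enough to be inactive.

\begin{assumption}\label{a3}\textbf{(LICQ)}
At $y=y^*(x)$, we have $\|\sum_iv_i\nabla H_i(x,y)\|\ge\sigma\|v\|$ for every $v$ supported on $\{i:H_i(x,y)\ge-\sigma\}$.
\end{assumption}

\begin{assumption}\label{a4}\textbf{(Stochastic derivatives of order $s$)}
Let $s\in\{2,3,\dots\}\cup\{\infty\}$. The derivatives below exist and are continuous in $y$. For all $y\in Y$ and all unit vectors $u_1,u_2,\dots$,
\begin{align*}
\rms{\nabla^jg(x,y;\xi)[u_1,\dots,u_j]}\le L^jj!,\qquad\|\nabla^jH(x,y)\|&\le L^jj!&&(1\le j\le s+1),\\
\rms{\nabla^jf(x,y;\zeta)[u_1,\dots,u_j]}&\le L^{j+1}j!&&(0\le j\le s).
\end{align*}
We call the data \emph{analytic} if $s=\infty$.
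\end{assumption}

\begin{remark}
The directions in Assumption~\ref{a4} are fixed before the sample is drawn. A sampled gradient may have norm of order $\sqrt n$, and a sampled Hessian may have norm of order $n$, as in regression with isotropic features. Only second moments are required. We assume neither convexity of the sampled functions nor strict complementarity.
\end{remark}

The moment bounds justify differentiation under the expectations. We take $\alpha=1/(2L^2(1+B))$, so that $0\preceq\nabla\Psi\preceq(1-\alpha)I$. By Assumption~\ref{a4}, there is a constant $A\ge1$ such that, for $j<s$ and throughout $Y$, the number $A^{j+1}$ bounds
\begin{itemize}
\item $\|\nabla^j\Psi\|/j!$, and also $\|\nabla^j\Phi\|/j!$ if $j\ge1$;
\item the one-sample standard deviations of $\ip{u_0}{\hat T_j[u_1,\dots,u_j]}$ and of the first coordinate of $\hat U_j[u_1,\dots,u_j]$, for all unit vectors $u_i$.
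\end{itemize}

\subsection{Accuracy of the reformulation}
The first result shows that $O(\log(1/\epsilon))$ derivatives at the origin determine \eqref{eq:target} to accuracy $\epsilon$, in every dimension.

\begin{theorem}\label{thm:series}
Suppose Assumptions~\ref{a1}--\ref{a4} hold with $s=\infty$, and let $\bar y=0$. There is a constant $\rho$ for which the weights \eqref{eq:weights} satisfy $|\lambda_i|\le C2^i$ and, for all $(x,z)\in X\times Z$ and $k\ge1$,
\[
\Big\|\Phi(x,y(x,z))-\sum_{i=0}^k\lambda_iP_i\Big\|\le Ce^{-ck}.
\]
\end{theorem}

The second result controls the sampling error. For $\kappa\ge0$, put $a_j=\|T_j\|+\kappa A^{j+1}$. Define the weight $W$ of a tree or a forest as the product of $a_{j(v)}$ over its vertices $v$, where $j(v)$ is the number of children of $v$.

\begin{lemma}\label{lem:var}
Suppose Assumption~\ref{a4} holds. Fix $\bar y\in Y$ and $\kappa\ge\sqrt{n/b}$. For every admissible forest $\fo$ with $j$ trees, $\E\hat P(\fo)=P(\fo)$ and
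\[
\rms{\hat P(\fo)-P(\fo)}\le A^{j+1}W(\fo)\left(\frac1{\sqrt r}+\frac{|\fo|}{\kappa}\sqrt{\frac{1+p}b}\right).
\]
\end{lemma}

When $b\ll n$, the vector $\hat w(\tr)$ may consist almost entirely of noise. However, its noise in any fixed direction obeys a bound smaller by the factor $|\tr|/\sqrt n$ than the bound on its norm. This property passes through multilinear maps of independent arguments, and only $1+p$ directions matter at the end.

\subsection{Sample complexity analysis}

\begin{theorem}\label{thm:sub}
Suppose Assumptions~\ref{a1}--\ref{a4} hold with $s=\infty$. There is a constant $C_0$ with the following property. If $N\le n$ and
\begin{equation}\label{eq:main}
\min\Big\{M,\ \frac N{1+p}\Big\}\ \ge\ \Big(\frac{\ell n}N\Big)^{C_0\log(1/\epsilon)},
\end{equation}
then Algorithm~\ref{alg}, with $\bar y=0$ and suitable parameters, uses at most $N$ lower-level and $M$ upper-level samples and returns an $\epsilon$-solution with probability at least $2/3$.
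\end{theorem}

\begin{remark}\label{rem:sub}
Fix $m$ and $\epsilon$. If $p\le n^{1-\beta}$ with $0<\beta\le1$, then \eqref{eq:main} holds for large $n$ with $M=N=\lceil n^{1-\gamma}\rceil$, for any $0<\gamma<\beta/(1+C_0\log(1/\epsilon))$. If only $p=o(n)$ and $M\to\infty$, then it holds for some $N=o(n)$.
\end{remark}

\begin{theorem}\label{thm:smooth}
Suppose Assumptions~\ref{a1}--\ref{a4} hold with $s<\infty$. With a pilot solution and suitable parameters, Algorithm~\ref{alg} returns an $\epsilon$-solution with probability at least $2/3$ from
\[
M\le\frac{Cm\log^2(1/\epsilon)}{\epsilon^2}\qquad\text{and}\qquad N\le Cm\log^4(1/\epsilon)\Big(\frac{1+p}{\epsilon^2}+\frac n{\epsilon^{2/s}}\Big)
\]
samples.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:outer}. We first bound the error of \eqref{eq:est} at one pair $(x,z)$. LICQ makes dual ascent contract toward $z^*(x)$, so these errors do not accumulate. The median then makes the estimate uniform over the net.

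The next theorem applies to all algorithms, including those that know $f,g,H$ and have unlimited computation.

\begin{theorem}\label{thm:lower}
Let $X=[-1,1]$, $R=3$ and $B=\sigma=1$, and let $L$ be a sufficiently large constant depending only on $s$. Let $\epsilon\le c$, $n\ge C$ and $p\le n$. Suppose an algorithm with sample budgets $M,N\ge1$ returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions~\ref{a1}--\ref{a4}.

\noindent
1. If $N\le n/200$, then $\min\{M,N\}\ge(n/N)^{c\log(1/\epsilon)}$.

\noindent
2. We have $M\ge c\epsilon^{-2}$ and $N\ge c(1+p)\epsilon^{-2}/\log(2+p)$.

\noindent
3. If $s<\infty$, then $N\ge cn\epsilon^{-2/s}$.
\end{theorem}

\begin{remark}
Part 1 matches \eqref{eq:main}, up to the constant in the exponent, whenever $n/N\ge\max\{\ell,200\}$ and $1+p\le\sqrt N$. In particular it excludes $M=O(1)$ together with $N=o(n)$, although each is attainable separately. Part 2 shows that no polynomial saving is possible when $p=n^{1-o(1)}$. Part 3 shows that finite smoothness is not enough for a sublinear rate. For fixed $m$, parts 2 and 3 match Theorem~\ref{thm:smooth} up to logarithms.
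\end{remark}

\begin{remark}\label{rem:train}
The class in Theorem~\ref{thm:sub} contains a family of lower levels with $\|y^*\|=1/2$ on which every estimator $\hat y$ has worst-case error $\E\|\hat y-y^*\|^2\ge(1-\frac{2N}{n-1})\|y^*\|^2$; see Appendix~\ref{app:trade}. Thus $N=o(n)$ samples give no asymptotic improvement over the guess $\hat y=0$.
\end{remark}

\section{Examples}

\subsection{Toy example}
Let $g=\frac12\|y\|^2-\ip\xi y$ and $f=\frac12\|y\|^2-\ip\zeta y$, where $\xi\sim\mathcal N(\theta,I)$, $\zeta\sim\mathcal N(\theta',I)$ and $\|\theta\|=\|\theta'\|=1$. Impose the constraint $\|y\|^2\le x$. Then $y(x,z)=\theta/(1+2z)$, so \eqref{eq:target} involves only $\|\theta\|^2$ and $\ip\theta{\theta'}$.

Let $\bar\xi_1,\bar\xi_2,\bar\zeta$ be independent batch means. The plug-in estimate $\|\bar\xi_1\|^2$ has bias $n/b$. In contrast, $\ip{\bar\xi_1}{\bar\xi_2}$ and $\ip{\bar\xi_1}{\bar\zeta}$ are unbiased, with variances $2/b+n/b^2$ and $1/b+1/r+n/(br)$. The term $n/(br)$ is the simplest instance of the trade-off between the levels.

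\subsection{Hyperparameter tuning for SVM and weight decay}
Consider linear predictors on $Y=\R^n$, with
\[
g(x,y;\xi)=\tfrac12\|y\|^2+h_1(\ip{a(\xi)}y;x,\xi),\qquad f(x,y;\zeta)=h_2(\ip{a(\zeta)}y;x,\zeta).
\]

\begin{corollary}\label{cor:svm}
Assume the following.

\noindent
1. Both feature vectors satisfy $(\E|\ip au|^q)^{1/q}\le L\sqrt q$ for all unit $u$ and $q\ge1$.

\noindent
2. Each loss $h_i(t;x,\cdot)$ is $L$-Lipschitz in $t$, bounded by $L$ at $t=0$, and $L(1+|t|)$-Lipschitz in $x$. The loss $h_1$ is convex in $t$.

\noindent
3. The constraints are convex and quadratic in $y$, with $H(x,0)\le0$ and $\|\nabla H(x,0)\|,\|\nabla^2H\|\le L$. The map $H$ is $L(1+\|y\|^2)$-Lipschitz in $x$. The inequality in Assumption~\ref{a3} holds at every feasible point.

\noindent
Then for every $\epsilon$ and $\beta\in(0,1]$ there are $\gamma>0$ and $n_0$, depending only on $\epsilon,\beta,m,L,\sigma$, with the following property. For $n\ge n_0$ and $p\le n^{1-\beta}$, an $\epsilon$-solution can be found with probability at least $2/3$ from $\lceil n^{1-\gamma}\rceil$ samples at each level.
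\end{corollary}

The corollary covers the hinge and logistic losses with arbitrary labels and unknown feature covariance. It covers sign constraints on $p$ coordinates. It also covers weight decay constraints $\|y_{S_i}\|^2\le x_i$ on disjoint groups $S_i$, with $x_i$ bounded away from zero.

\section{Conclusion}
A constrained stochastic bilevel problem can be solved from far fewer samples than its lower level. The size of the saving is governed by the smoothness of the data, the number of constraints, and the number of upper-level samples.

These results concern sample complexity for the population problem \eqref{eq:BLO}. The constants are large, and the search over the net takes time exponential in $m$, so we make no claim of practical efficiency. We have not determined the best constant in the exponent of \eqref{eq:main}, the best dependence on $m$, or whether $o(n)$ samples suffice when $p$ is proportional to $n$.

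\appendix
\section{Analysis on the reformulation}

\subsection{Properties of the dual function}
\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{a1}--\ref{a4}, the following hold.

\noindent
1. For $z\in Z$ we have $\|y(z)\|\le R-1$ and $\nabla\Lag(y(z),z)=0$. The map $y(z)$ is $L$-Lipschitz, and $\nabla_zD=H(y(z))$ is $L^2$-Lipschitz.

\noindent
2. For $z\in Z$ we have $\|z-z^*\|^2\le C(D(z^*)-D(z))$.

\noindent
3. For $x,x'\in X$ we have $|\varphi(x)-\varphi(x')|\le C\|x-x'\|^{1/2}$.
\end{lemma}
\begin{proof}
1. Optimality over $Y$ gives $\ip{\nabla\Lag(y(z),z)}{y(z)}\le0$. By strong convexity,
\[
\|y(z)\|^2\le\ip{\nabla\Lag(y(z),z)-\nabla\Lag(0,z)}{y(z)}\le(R-1)\|y(z)\|.
\]
So $y(z)$ is interior and the gradient vanishes there. Consequently $\|y(z)-y(z')\|\le\|\nabla\Lag(y(z'),z)\|\le L\|z-z'\|$. The formula for $\nabla_zD$ is Danskin's theorem.

2. Let $S=\{i:H_i(y^*)<-\sigma\}$, so that $z^*_S=0$. Put $\Gamma=D(z^*)-D(z)$. Complementarity and strong convexity give
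\[
\Gamma=-z^\top H(y^*)+\Lag(y^*,z)-\Lag(y(z),z)\ge\sigma\|z_S\|+\tfrac12\|y^*-y(z)\|^2.
\]
Hence $\|z_S\|^2\le B\Gamma/\sigma$. Also,
\[
\Big\|\sum_i(z_i-z_i^*)\nabla H_i(y^*)\Big\|=\|\nabla\Lag(y^*,z)\|\le C\|y^*-y(z)\|\le C\sqrt\Gamma.
\]
Assumption~\ref{a3} now yields $\sigma\|(z-z^*)_{S^c}\|\le C\sqrt\Gamma+L\|z_S\|\le C\sqrt\Gamma$.

3. Let $y=y^*(x)$, $y'=y^*(x')$ and $z=z^*(x)$. Since $z^\top H(x,y)=0$ and $z^\top H(x',y')\le0$,
\[
\tfrac12\|y'-y\|^2\le\Lag(x,y',z)-\Lag(x,y,z)\le G(x,y')-G(x,y)+BL\|x-x'\|.
\]
Adding the symmetric inequality gives $\|y'-y\|^2\le2(1+B)L\|x-x'\|$. Finally, $F$ is Lipschitz in both arguments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:series}}
\emph{The real path.} For $t\in[0,1]$, the function $\frac{1-t}2\|w\|^2+t\alpha\Lag(w)$ is $(1-t+t\alpha)$-strongly convex on $Y$. Its gradient at $0$ has norm at most $t\alpha(R-1)$. As in Lemma~\ref{lem:dual}, its minimizer $w(t)$ has norm at most $R-1$ and solves \eqref{eq:path}. Since $\|(I-t\nabla\Psi)^{-1}\|\le1/\alpha$, the implicit function theorem shows that $w$ is $C^\infty$.

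\emph{A complex neighborhood of fixed width.} Fix $t_0\in[0,1]$. Let $v(h)$ be the formal Taylor series of $w(t_0+h)-w(t_0)$, and let $\Psi_j=\nabla^j\Psi(w(t_0))/j!$. By \eqref{eq:path},
\[
(I-t_0\Psi_1)v=h\sum_{j\ge0}\Psi_j[v,\dots,v]+t_0\sum_{j\ge2}\Psi_j[v,\dots,v].
\]
The coefficient of $h^i$ on the right involves only coefficients of $v$ of order below $i$. By induction, the norms of the coefficients of $v$ are at most the coefficients of the scalar series $\nu(h)$ defined by
\[
\alpha\nu=h\sum_{j\ge0}A^{j+1}\nu^j+\sum_{j\ge2}A^{j+1}\nu^j=\frac{A(h+A^2\nu^2)}{1-A\nu},\qquad\nu(0)=0.
\]
By the analytic implicit function theorem, $\nu$ is holomorphic near $0$. It depends only on $A$ and $\alpha$. The Taylor series of $P(t_0+h)-P(t_0)$ is dominated in the same sense by $\sum_{j\ge1}A^{j+1}\nu^j$. Hence, for some constant $\rho\in(0,1/2]$,
\[
\|P^{(i)}(t_0)\|/i!\le C(4\rho)^{-i}\qquad(i\ge1,\ t_0\in[0,1]).
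\]
By Taylor's theorem these series represent $P$ locally on $[0,1]$. They therefore define a holomorphic extension of $P$ to $\Omega=\{t\in\mathbb C:\mathrm{dist}(t,[0,1])<2\rho\}$, on which $\|P(t)-P(0)\|\le C$.

\emph{Summation.} Let $\omega_1=1-e^{-1-1/\rho}>\omega_0$. For $|\omega|\le\omega_1$ we have
\[
-\rho\log2\le\mathrm{Re}\,\psi(\omega)\le1+\rho,\qquad|\mathrm{Im}\,\psi(\omega)|\le\pi\rho/2.
\]
Thus $\psi(\omega)\in\Omega$ and $|\psi(\omega)|\le2$. Cauchy's estimates give $|[\omega^l]\psi^i|\le2^i\omega_1^{-l}$, so $|\lambda_i|\le C2^i$. They also give $\|[\omega^l](P\circ\psi)\|\le C\omega_1^{-l}$ for $l\ge1$. Since $\psi(0)=0$ and $\psi(\omega_0)=1$,
\[
\sum_{i\le k}\lambda_iP_i=\sum_{l\le k}\omega_0^l[\omega^l](P\circ\psi),\qquad P(1)=\sum_{l\ge0}\omega_0^l[\omega^l](P\circ\psi).
\]
The difference has norm at most $C(\omega_0/\omega_1)^k$.\qed

\section{Analysis on the inner estimator}

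\subsection{Proof of Lemma~\ref{lem:var}}
We show by induction that every tree occurring in $\fo$ satisfies, for all unit vectors $u$,
\begin{equation}\label{eq:ind}
\E\hat w(\tr)=w(\tr),\qquad\rms{\hat w(\tr)}\le W(\tr),\qquad\rms{\ip u{\hat w(\tr)-w(\tr)}}\le\frac{|\tr|\,W(\tr)}{\kappa\sqrt b}.
\end{equation}
Let $\tr$ have subtrees $\tr_1,\dots,\tr_j$; the case $j=0$ starts the induction. Write $\hat v_i=\hat w(\tr_i)$, $v_i=w(\tr_i)$ and $W_i=W(\tr_i)$. The objects $\hat T_j,\hat v_1,\dots,\hat v_j$ use disjoint batches, so they are independent. Unbiasedness follows from multilinearity. Note also that $\|v_i\|\le W_i$.

Put $E_0=(\hat T_j-T_j)[\hat v_1,\dots,\hat v_j]$. Conditioning on the $\hat v_i$ and then using their independence gives
\begin{equation}\label{eq:E0}
\rms{\ip u{E_0}}\le\frac{A^{j+1}}{\sqrt b}\prod_iW_i\le\frac{W(\tr)}{\kappa\sqrt b}.
\end{equation}
Summing the squares of the first bound over an orthonormal basis gives $\rms{E_0}\le\kappa A^{j+1}\prod_iW_i$. Since $\rms{T_j[\hat v_1,\dots,\hat v_j]}\le\|T_j\|\prod_iW_i$, the second claim in \eqref{eq:ind} follows.

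For the third claim, write
\begin{equation}\label{eq:tele}
\hat w(\tr)-w(\tr)=E_0+\sum_{i=1}^jE_i,\qquad E_i=T_j[\hat v_1,\dots,\hat v_{i-1},\hat v_i-v_i,v_{i+1},\dots,v_j].
\end{equation}
For $i\ge1$ we have $\ip u{E_i}=\ip{q_i}{\hat v_i-v_i}$, where the random vector $q_i$ is independent of $\hat v_i$ and $\rms{q_i}\le a_j\prod_{l\ne i}W_l$. Conditioning on $q_i$ and applying the induction hypothesis gives
\[
\rms{\ip u{E_i}}\le\frac{|\tr_i|\,W(\tr)}{\kappa\sqrt b}.
\]
Together with \eqref{eq:E0} and $|\tr|=1+\sum_i|\tr_i|$, this proves \eqref{eq:ind}.

Finally, apply the decomposition \eqref{eq:tele} to the forest, with $U_j$ in place of $T_j$. Unbiasedness holds as before. Since $H$ is known, $E_0$ has only one nonzero coordinate, and $\rms{E_0}\le A^{j+1}W(\fo)/\sqrt r$. Each of the $1+p$ coordinates of $\sum_{i\ge1}E_i$ has root mean square at most $A^{j+1}|\fo|W(\fo)/(\kappa\sqrt b)$.\qed

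\subsection{Expansion at the origin}
\begin{lemma}\label{lem:global}
In the setting of Theorem~\ref{thm:series}, let $b\le n$. Then
\[
\|\E\hat\Phi-\Phi(y(z))\|\le Ce^{-ck},\qquad\E\|\hat\Phi-\E\hat\Phi\|^2\le\Big(\frac{Cn}b\Big)^k\Big(\frac1r+\frac{1+p}b\Big).
\]
\end{lemma}
\begin{proof}
The bias bound follows from Theorem~\ref{thm:series} and Lemma~\ref{lem:var}. For the variance, take $\kappa=\sqrt{n/b}\ge1$, so that $a_j\le2\kappa A^{j+1}$. In a forest with $i$ vertices and $j$ trees, the numbers of children sum to $i-j$. Hence $A^{j+1}W(\fo)\le A(2\kappa A^2)^i$. By Lemma~\ref{lem:var} and the triangle inequality,
\[
\rms{\hat\Phi-\E\hat\Phi}\le\sum_{i=0}^kC2^i\,4^i\,(2\kappa A^2)^i\Big(\frac1{\sqrt r}+i\sqrt{\frac{1+p}b}\Big)\le(C\kappa)^k\Big(\frac1{\sqrt r}+\sqrt{\frac{1+p}b}\Big).\qedhere
\]
\end{proof}

\subsection{Expansion at a pilot solution}
\begin{lemma}\label{lem:local}
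Suppose Assumptions~\ref{a1}--\ref{a4} hold with $s<\infty$. There is a constant $\kappa_0>0$ with the following property. If $\bar y$ is fixed, $\|\bar y-y(z)\|\le\delta\le\kappa_0$ and $b\ge n/\kappa_0^2$, then the estimator with $\lambda_i=1$ and admissible forests satisfies
\[
\|\E\hat\Phi-\Phi(y(z))\|\le C(\delta^s+e^{-ck}),\qquad\E\|\hat\Phi-\E\hat\Phi\|^2\le C\Big(\frac1r+\frac{1+p}b\Big).
\]
\end{lemma}
\begin{proof}
All sums below run over admissible trees and forests. We have $\|T_0\|\le\delta$ and $\|T_1\|\le1-\alpha$. Thus there is a constant $C_1$ such that, for $\kappa,\nu\in[0,1]$,
\[
a(\nu):=\sum_{j<s}a_j\nu^j\le C_1(\delta+\kappa)+(1-\alpha)\nu+C_1\nu^2.
\]
Let $\kappa\in\{0,\kappa_0\}$ and $\nu=4C_1(\delta+\kappa)/\alpha$. If $\kappa_0$ is small enough, then $\nu\le1$ and $a(\nu)\le(1-\alpha/2)\nu$.

Put $t=(1-\alpha/2)^{-1}>1$. Let $S_h$ be the sum of $t^{|\tr|}W(\tr)$ over trees with at most $h$ levels. Then $S_0=0$ and $S_{h+1}=t\,a(S_h)$, so $S_h\le\nu$ for every $h$. Therefore
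\begin{equation}\label{eq:geom}
\sum_\tr t^{|\tr|}W(\tr)\le\nu,\qquad\sum_\fo t^{|\fo|}W(\fo)\le\sum_{j<s}\nu^j\le s.
\end{equation}
Since $|\fo|\le Ct^{|\fo|}$, summing Lemma~\ref{lem:var} with $\kappa=\kappa_0$ proves the variance bound.

For the bias take $\kappa=0$, and note that $\|w(\tr)\|\le W(\tr)$. By \eqref{eq:geom}, the series $w^\circ=\sum_\tr w(\tr)$ converges absolutely and $\|w^\circ\|\le C\delta$. In particular $\bar y+w^\circ\in Y$ when $\kappa_0$ is small. Multilinearity gives
\[
w^\circ=\sum_{j<s}T_j[w^\circ,\dots,w^\circ],\qquad\sum_\fo P(\fo)=\sum_{j<s}U_j[w^\circ,\dots,w^\circ].
\]
By Taylor's theorem, the right sides are within $C\delta^s$ of $\Psi(w^\circ)$ and $\Phi(\bar y+w^\circ)$, respectively. The first statement means that $\alpha\|\nabla\Lag(\bar y+w^\circ)\|\le C\delta^s$. Strong convexity then gives $\|\bar y+w^\circ-y(z)\|\le C\delta^s$. Hence $\sum_\fo P(\fo)$ is within $C\delta^s$ of $\Phi(y(z))$. By \eqref{eq:geom}, forests with more than $k$ vertices contribute at most $Ct^{-k}$.
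\end{proof}

\section{Analysis on the outer loop}\label{app:outer}

\begin{lemma}\label{lem:outer}
Under Assumptions~\ref{a1}--\ref{a4}, one can choose $\eta=c\epsilon$, $K=\lceil C\log(1/\epsilon)\rceil$, $J=\lceil C\ell\rceil$ and a net $X_\epsilon$ with the following property. Suppose that each estimate $\hat H$ or $\hat F$ in Algorithm~\ref{alg}, conditionally on the past of its own run, has error at most $\eta$ with probability at least $1-\frac1{4(K+1)}$. Then $\hat x$ is an $\epsilon$-solution with probability at least $2/3$.
\end{lemma}
\begin{proof}
Fix $x$ and one group. The exact step $z^+=\mathrm{Proj}_Z(z+L^{-2}\nabla_zD(z))$ satisfies the standard projected gradient inequality \cite[Lemma 2.3]{BT}
\[
D(z^*)-D(z^+)\le\tfrac{L^2}2\big(\|z-z^*\|^2-\|z^+-z^*\|^2\big).
\]
By Lemma~\ref{lem:dual}.2, this gives $\|z^+-z^*\|\le(1-c)\|z-z^*\|$.

With probability at least $3/4$, all $K+1$ estimates in the run have error at most $\eta$. The projection is nonexpansive, so on this event
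\[
\|z^{i+1}-z^*\|\le(1-c)\|z^i-z^*\|+\eta.
\]
Lemma~\ref{lem:dual}.1 then gives $|\hat F-\varphi(x)|\le C(\eta+e^{-cK})\le\epsilon/3$.

By Hoeffding's inequality, $|\hat\varphi(x)-\varphi(x)|>\epsilon/3$ has probability at most $e^{-J/8}$. Let $X_\epsilon$ be a $c\epsilon^2$-net of $X$ with $\log|X_\epsilon|\le C\ell$. By Lemma~\ref{lem:dual}.3, $\min_{X_\epsilon}\varphi\le\min_X\varphi+\epsilon/3$. A union bound over $X_\epsilon$ finishes the proof. It needs no independence between different points $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}
Take $\eta,K,J$ from Lemma~\ref{lem:outer}. Choose $k=\lceil C\log(1/\epsilon)\rceil$ so that the bias in Lemma~\ref{lem:global} is at most $\eta/2$. Set
\[
b=\Big\lfloor\frac N{J(K+1)k}\Big\rfloor,\qquad r=\Big\lfloor\frac MJ\Big\rfloor.
\]
We have $J(K+1)k\le C\ell^3$. If $C_0$ is large, \eqref{eq:main} ensures $b,r\ge1$. Hence $b\ge N/(C\ell^3)$ and $r\ge M/(C\ell)$. By Chebyshev's inequality and Lemma~\ref{lem:global}, one estimate has error above $\eta$ with probability at most
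\[
\frac{C\ell^3}{\epsilon^2}\Big(\frac{C\ell^3n}N\Big)^k\Big/\min\Big\{M,\frac N{1+p}\Big\}.
\]
Since $\ell n/N\ge\ell\ge2$, the numerator multiplied by $4(K+1)$ is at most $(\ell n/N)^{C_0\log(1/\epsilon)}$ for a large enough $C_0$. So \eqref{eq:main} implies the hypothesis of Lemma~\ref{lem:outer}.\qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
Take $\eta,K,J$ from Lemma~\ref{lem:outer}. Choose $\delta=c\epsilon^{1/s}\le\kappa_0$ and $k=\lceil C\log(1/\epsilon)\rceil$ so that the bias in Lemma~\ref{lem:local} is at most $\eta/2$.

Consider projected stochastic gradient descent with steps $1/i$ on a $1$-strongly convex function. If the sampled gradients have second moment at most $V$, then the $i$-th iterate has mean squared error at most $4V/i$ \cite[Lemma 1]{RSS}. Here $V\le Cn$. By Markov's inequality, $N_0=\lceil CKn/\delta^2\rceil$ steps give $\|\bar y-y(z)\|\le\delta$, except with probability $\frac1{8(K+1)}$.

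Condition on such a pilot, and take
\[
b=\big\lceil n/\kappa_0^2+CK(1+p)/\eta^2\big\rceil,\qquad r=\lceil CK/\eta^2\rceil.
\]
By Lemma~\ref{lem:local} and Chebyshev's inequality, the error exceeds $\eta$ with probability at most $\frac1{8(K+1)}$. Lemma~\ref{lem:outer} applies. The totals $N=J(K+1)(N_0+kb)$ and $M=Jr$ satisfy the stated bounds.\qed

\subsection{Proof of Corollary~\ref{cor:svm}}
Convolve both losses in $t$ with the $\mathcal N(0,\tau^2)$ density, where $0<\tau\le1$. Mark the resulting problem by the subscript $\tau$. Convexity and the Lipschitz constants in $t$ are preserved, and each loss changes by at most $L\tau$. Strong convexity gives $\|y^*_\tau(x)-y^*(x)\|^2\le2L\tau$. Since $F$ is $L^2$-Lipschitz in $y$,
\[
\sup_X|\varphi_\tau-\varphi|\le L\tau+L^2\sqrt{2L\tau}\le\epsilon/4
\]
for a suitable $\tau=\tau(\epsilon,L)$.

The $j$-th derivative of the standard normal density has integral norm at most $\sqrt{j!}$. So for $j\ge1$, the $j$-th derivative of a smoothed loss is bounded by $L\tau^{1-j}\sqrt{(j-1)!}$. H\"older's inequality and $j^j\le e^jj!$ give
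\[
\Big\|\prod_{i=1}^j\ip a{u_i}\Big\|_{\mathrm{rms}}\le(L\sqrt{2j})^j\le(L\sqrt{2e})^j\sqrt{j!}.
\]
Multiplying these bounds proves Assumption~\ref{a4} with $s=\infty$ on any fixed ball, with a constant independent of $n$ and $p$.

The gradient of $G_\tau-\frac12\|y\|^2$ has norm at most $L^2$, and $0$ is feasible. Hence $\|y_\tau^*\|\le L^2$ and $\|\nabla G_\tau(y^*_\tau)\|\le2L^2$. LICQ provides a multiplier of norm at most $B=2L^2/\sigma$. With $R=1+L^2+LB$, restricting $y$ to the ball of radius $R$ does not change $y^*_\tau$. Assumptions~\ref{a1}--\ref{a4} then hold with a larger value of $L$. Apply Theorem~\ref{thm:sub} and Remark~\ref{rem:sub} to the smoothed problem, with accuracy $\epsilon/2$.\qed

\section{Analysis on the lower bounds}
This appendix proves Theorem~\ref{thm:lower}. In every instance below, $\varphi(x)=x\Delta$ for an unknown number $\Delta$. If $|\Delta|>\epsilon$, an $\epsilon$-solution reveals the sign of $\Delta$. Two laws at total variation distance less than $1/3$ cannot be distinguished with success probability $2/3$ under both. When no constraints are mentioned, we take $H_i\equiv-2$. All observations are Gaussian with identity covariance, so their sample means are sufficient statistics.

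\subsection{The trade-off between the levels}\label{app:trade}
We use the second moment method for spiked tensors, as in \cite{MRZ}, conditionally on side information about the spike.

\emph{The instances.} Let $d=n-1$ and write $y=(u,v)\in\R\times\R^d$. Let $k$ be the largest integer with $\epsilon<120^{-k}/2$; we may assume $k\ge4$. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. For a sign $\varsigma$, consider the independent observations
\[
\xi_0\sim\mathcal N(\theta,I),\qquad\Xi\sim\mathcal N(\varsigma\theta^{\otimes k},I),
\]
and put $Q(v;\Xi)=30^{-k}\ip\Xi{v^{\otimes k}}$. We use
\begin{align*}
g&=\|y\|^2-\ip{\xi_0}v,&f&=xQ(v;\Xi)&&\text{if }M\le N,\\
g&=\|y\|^2-\ip{\xi_0}v-uQ(v;\Xi),&f&=xu&&\text{if }M>N.
\end{align*}
In both cases the algorithm sees $N$ copies of $\xi_0$ and $M_0=\min\{M,N\}$ copies of $\Xi$.

On $Y$, a $j$-th derivative of $Q$ or $uQ$ in unit directions is a sum of at most $j!\binom{k+1}j$ terms. Each term is the product of $30^{-k}\Xi$ with a rank-one tensor of norm at most $3^{k+1}$, so its root mean square is at most $3\sqrt2\cdot10^{-k}$. This gives Assumption~\ref{a4} with $s=\infty$, uniformly in $k$. It also shows that the gradient and the Hessian of $\E[uQ]$ have norm at most $1/2$. The remaining assumptions follow.

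In the first case, $v^*=\theta/2$ and $\varsigma\Delta=60^{-k}$. In the second case, stationarity gives $\|2v^*-\theta\|\le1/2$ and $2u^*=\varsigma30^{-k}\ip\theta{v^*}^k$. Hence $\varsigma\Delta=\varsigma u^*\ge120^{-k}/2$. In both cases the algorithm must identify $\varsigma$.

\emph{The second moment.} Let $\mathbb P_\varsigma$ be the law of the observations, averaged over $\theta$. Let $\mathbb P_0$ be the corresponding law when $\Xi$ has mean zero. With $\bar\xi$ and $\bar\Xi$ denoting the sample means,
\[
\frac{d\mathbb P_\varsigma}{d\mathbb P_0}=\E_{\theta\mid\bar\xi}\exp\big(M_0\varsigma\ip{\bar\Xi}{\theta^{\otimes k}}-M_0/2\big),\qquad1+\chi^2(\mathbb P_\varsigma\|\mathbb P_0)=\E\exp\big(M_0\ip\theta{\theta'}^k\big).
\]
Here $\theta$ and $\theta'$ are conditionally independent draws from the posterior given $\bar\xi$.

Put $\varrho=N/d\le1/100$. The posterior mean of $\sqrt d\,\theta_i$ is $\tanh(N\bar\xi_i/\sqrt d)$. Hence the signs $d\theta_i\theta_i'$ are independent, with common mean
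\[
q=\E\tanh^2(N\bar\xi_i/\sqrt d)\le\varrho^2+\varrho\le2\varrho.
\]
Write $\ip\theta{\theta'}=q+V$. Hoeffding's lemma gives $\E e^{tV}\le e^{t^2/(2d)}$. Averaging over $t\sim\mathcal N(0,8M_0)$ yields $\E e^{4M_0V^2}\le(1-8M_0/d)^{-1/2}\le0.92^{-1/2}$. Separating the cases $|V|\le q$ and $|V|>q$, and using $|\ip\theta{\theta'}|\le1$, we obtain
\[
|\ip\theta{\theta'}|^k\le(4\varrho)^k+4V^2.
\]

Suppose $M_0(4\varrho)^k\le1/100$. Then $\chi^2(\mathbb P_\varsigma\|\mathbb P_0)\le e^{0.01}\,0.92^{-1/2}-1<0.06$ for both signs. The total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is then at most $\sqrt{0.06}<1/3$, a contradiction. Since $1/(4\varrho)\ge\sqrt{n/N}$ and $n/N\ge100$, we conclude that
\[
M_0>(4\varrho)^{-k}/100\ge(n/N)^{k/2-1}\ge(n/N)^{k/4}.
\]
This proves part 1.

The Bayes risk for estimating $\theta$ from $\bar\xi$ in squared norm is $1-q$, and the bound $q\le2\varrho$ holds whenever $\varrho\le1$. Applied to the first lower level above, this proves Remark~\ref{rem:train}.

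\subsection{The cost of the constraints}
Take $g=\frac12\|y\|^2-\ip\xi y$ with $\xi\sim\mathcal N(\theta,I)$. Testing $\theta=\pm2\epsilon e_1$ with $f=xy_1$ shows that $N\ge c\epsilon^{-2}$. Testing $\zeta\sim\mathcal N(\pm2\epsilon,1)$ with $f=x\zeta$ and $\theta=0$ shows that $M\ge c\epsilon^{-2}$. It remains to treat $p$ larger than a constant.

Impose $y_i\ge0$ for $i\le p$, so that $y_i^*=[\theta_i]_+$ and $z_i^*=[-\theta_i]_+$. The task becomes the estimation of an $\ell_1$-type functional, whose difficulty is known from \cite{CL,LNS}. We give a short Fourier argument for the form needed here.

Let $\mu$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has finite variance. Its characteristic function $\hat\mu$ is nonnegative, is $C^1$, and is supported on $[-1,1]$. Thus $\mu_\pm(u)=\mu(u)(1\pm\cos3u)$ are even probability densities with finite variance, and
\[
\chi(t):=\hat\mu_+(t)-\hat\mu_-(t)=\hat\mu(t-3)+\hat\mu(t+3)
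\]
is nonnegative and supported on $2\le|t|\le4$. Let $b_\pm=\int[u]_+\mu_\pm(u)\,du$. The identity $|u|=\frac1\pi\int_\R(1-\cos tu)t^{-2}dt$ gives
\[
b_--b_+=\frac1{2\pi}\int_\R\chi(t)t^{-2}dt>0.
\]

Put $\delta=8\epsilon/(b_--b_+)$. Let $\theta_i=\delta u_i/\sqrt p$ for $i\le p$, with $u_i$ drawn independently from $\mu_\pm$, and let $\theta_i=0$ otherwise. Set
\[
f=x\Big(\frac1{\sqrt p}\sum_{i\le p}y_i-\frac{\delta(b_++b_-)}2\Big).
\]
For large $p$ and small $\epsilon$, Chebyshev's and Markov's inequalities show that the following holds with probability at least $0.99$: the slope $\Delta$ has sign $\mp$, $|\Delta|\ge2\epsilon$, and $\|\theta\|\le1$. On this event all the assumptions hold. So the algorithm distinguishes the two priors with success probability at least $0.66$.

After rescaling, the algorithm observes each $u_i$ with independent Gaussian noise of variance $\nu^2=p/(N\delta^2)$. The difference of the two marginal densities has Fourier transform $\chi_\nu(t)=\chi(t)e^{-\nu^2t^2/2}$. By the Cauchy--Schwarz inequality with weight $1+u^2$ and Plancherel's theorem, the integral norm of this difference is at most
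\[
C\Big(\int_\R\chi_\nu^2+(\chi_\nu')^2\Big)^{1/2}\le C(1+\nu^2)e^{-2\nu^2}\le Ce^{-\nu^2}.
\]
The two joint laws are therefore within $Cpe^{-\nu^2}$ in total variation. If $\nu^2\ge2\log p$ and $p$ is large, this is below $0.1$, a contradiction. Hence $N>p/(2\delta^2\log p)$, which proves part 2.

\subsection{The cost of the variables}
The construction follows the bump functions of \cite{KZ,Nem}. Keep $g=\frac12\|y\|^2-\ip\xi y$, and let $\delta=(2\epsilon)^{1/s}$. By the Gilbert--Varshamov bound, there is a set $\Theta\subset\{\pm\delta/\sqrt n\}^n$ with $|\Theta|\ge e^{n/8}$ and pairwise distances at least $\delta$. Fix a smooth function $\phi$ with $\phi(0)=1$ that vanishes on $[1/4,\infty)$. For signs $(\varsigma_\vartheta)_{\vartheta\in\Theta}$, which the algorithm knows, set
\[
f=x\,\delta^s\sum_{\vartheta\in\Theta}\varsigma_\vartheta\,\phi\big(\|y-\vartheta\|^2/\delta^2\big).
\]
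The supports of the summands have disjoint interiors. So the derivatives of $f$ up to order $s$ are bounded independently of $n$ and $\delta$, and all the assumptions hold. If the mean of $\xi$ is $\theta\in\Theta$, then $\Delta=2\epsilon\varsigma_\theta$.

Draw $\theta$ uniformly from $\Theta$, and draw the signs independently and uniformly. Let $\Pi$ be the posterior of $\theta$, which does not depend on the signs. The best probability of guessing $\varsigma_\theta$ is
\[
\frac12+\frac12\E\Big|\sum_\vartheta\varsigma_\vartheta\Pi(\vartheta)\Big|\le\frac12+\frac12\Big(\E\sum_\vartheta\Pi(\vartheta)^2\Big)^{1/2}.
\]
The last expectation is the probability that a posterior draw equals $\theta$. By Fano's inequality it is at most $(N\delta^2/2+\log2)/(n/8)$. If $N\delta^2\le n/100$ and $n\ge100$, this is below $1/10$, and the success probability is below $2/3$. Hence $N>n/(100\delta^2)$, which proves part 3.\qed

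\end{document}
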